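# CAPPED OPTIMISM: A SHORT PROOF OF THE CORE–TAIL LAW FOR MATCHING MARKETS WITH TIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) determined the class-wise logarithmic regret of two-sided matching markets with unknown and possibly tied preferences. With $N$ players, $K\ge N$ arms and stability margin $h$, the answer is $\Theta(\Psi(h)\log T)$, where

$$\Psi(h)=\frac{N^2}{h^2}+\frac{N(K-N)}{h}.$$

We give a short, self-contained proof of this law and of the finite-time bounds behind it. The upper bound uses a new policy, which runs Gale–Shapley with a capped exploration bonus and halves the cap until the output passes one empirical test. This single rule serves both margin regimes. It needs no search for the worst stable payoffs or the least unstable matching, no fallback phase and no commitment. The lower bounds come from one market and two small variations of it. Each regret bound is at least as strong as the original, up to universal constants, and the remainder in the zero-certificate regime has one term fewer.

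## 1 INTRODUCTION

A platform that learns preferences by forming matches pays for an experiment in one of two ways. Trying an occupied arm displaces another player and may cost a constant. Trying a free arm costs only the shortfall of the player who moves. Anonymous (2026), cited below as [TS], showed that these two charges give the minimax rate $\Psi(h)\log T$. Here $h$ is the *certificate margin* $\Delta$ if that is positive, and the *preservation margin* $\Delta_{\rm pres}$ if ties force $\Delta=0$.

The hard case is $\Delta=0$. No amount of data then certifies a stable matching, so the policy of [TS], called ACTL, falls back on Gale–Shapley with upper confidence bounds. To make this fallback cheap, ACTL first samples each edge a prescribed number of times. These numbers depend on $\Delta_{\rm pres}$ and on each player's worst stable payoff, which ACTL estimates by stepping through all matchings. Much of the proof concerns this search and the regret incurred while it runs.

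Our observation is that *neither quantity has to be estimated*. Gale–Shapley returns a stable matching once the means are roughly known and the bonus is capped below the margin. Halving finds such a cap. The resulting matching then shows which edges need more samples: those whose bonus was cut and which the player optimistically values at least as much as her partner. If there are none, the matching is also stable for the uncapped confidence bounds, and the usual optimism argument protects against a wrong estimate.

**Contributions.**

- **One rule for both regimes.** A four-step policy attains the aggregate and individual guarantees of [TS, Theorem 3] (Section 5).
- **One hard market.** A single table of means yields both terms of the lower bound for every $N\ge3$. It gives [TS, Theorems 1 and 2] over wider parameter ranges (Section 4).
- **An elementary proof of the sharp law.** Together these give the main result, [TS, Equation (5)]. The only outside tools are the Gale–Shapley theorem, Ville's inequality and two textbook facts about relative entropy.

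We prove the upper bounds for our policy rather than for ACTL. We do not treat the decentralized extension [TS, Theorem 4].

## 2 RELATED WORK

**The core–tail law.** The model, the margins and the theorem are due to [TS], whose proof is the only earlier one we know. We keep several of its ideas: a logarithmic pilot, a maximum-certificate baseline, exploration by rotations and single-player moves, and a case split on whether the pilot resolves the margin. All that we need about them is proved here. What is new is the adaptive cap and the exploration rule it supplies. Table 1 compares the proofs.

**Matching bandits and ties.** Liu et al. (2020) introduced Gale–Shapley on upper confidence bounds and charged each unstable round to an under-sampled edge. Cen & Shah (2022) studied a two-sided version. Our Lemma 5 uses this charging argument, as does [TS]. Kong et al. (2024) proved a two-term upper bound for strict one-sided learning, and Kong et al. (2025) allowed indifference. Both use a minimum preference gap. Our hard market adapts the mechanism of Sankararaman et al. (2021), in which high-priority players must explore the arms of low-priority ones.

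**Super-stability and two-sided learning.** Basu (2025) certifies stability from partial rankings, and [TS] identifies the resulting gap with $\Delta$ in strict markets. Athanasopoulos et al. (2026) use partial rankings to identify the optimal stable matching.

**Structured bandits.** Guiding exploration with rough estimates while a high-confidence test ensures safety is a known technique (Lattimore & Szepesvári, 2017; Degenne et al., 2020). Our two confidence levels play these roles.

Table 1: Components of the two proofs.

| Task | [TS] | This paper |
|---|---|---|
| Adapt to the regime | Two modes and a gate | One rule |
| Find the scale when $\Delta=0$ | Enumerate matchings | Halve the cap |
| Screen outside arms | Estimate payoffs and set sample targets | Compare with the current partner |
| Exploit safely | Commitment tests, caches, linear extensions | Check that the cap is inactive |
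| Hard instances | Core family, tail family, parity padding, tie module | One market, two variations |
| Auxiliary results | Lemmas 1–7, 9–28 and Proposition 1 | Six lemmas |

## 3 SETTING

A *matching* is an injection $M:[N]\to[K]$ from players to arms. In each round $t\le T$ a policy plays a matching $M_t$. Each played edge $(i,a)$ returns two rewards, with means $\mu^P_{i,a},\mu^A_{a,i}\in(0,1]$. Given the past and $M_t$, each centered reward is 1-sub-Gaussian. A free arm earns $0$. A market is *strict* if no participant has two equal means. We write $\Delta_{\min}$ for the least positive difference between two means of one participant.

**Certificates.** A *table* $x$ assigns real numbers $x^P_{i,a},x^A_{a,i}$ to every edge. For $a\ne M(i)$, put

$$c^x_M(i,a)=\max\big\{x^P_{i,M(i)}-x^P_{i,a},\ \ x^A_{a,M^{-1}(a)}-x^A_{a,i}\big\},$$

omitting the second term if $a$ is free. The pair *blocks* $M$ under $x$ if this number is negative. Let

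$$g_x(M)=\min\big(\{1\}\cup\{c^x_M(i,a):a\neq M(i)\}\big),$$

and call $M$ *$x$-stable* if $g_x(M)\ge0$. Every table has an $x$-stable matching $\mathrm{GS}(x)$, found by breaking ties and running deferred acceptance (Gale & Shapley, 1962). We write $g=g_\mu$. *Stable* means $\mu$-stable, which is the usual weak stability.

**Regret.** Let $\beta_i$ be the least mean that player $i$ receives in a stable matching. Define

$$R_i(T)=\sum_{t\le T}\big(\beta_i-\mu^P_{i,M_t(i)}\big)_+,\qquad R^\Sigma_P(T)=\sum_iR_i(T).$$

The regret $R^A_a(T)$ of an arm is defined in the same way from its least stable mean. Let $D(T)$ count the rounds in which $M_t$ is unstable. A stable round costs nothing, so each participant's regret is at most $D(T)$, and $R^\Sigma_P(T)\le ND(T)$.

**Definition 1 (Margins, from [TS]).** Set

$$\Delta=\max_Mg(M),\qquad \Delta_{\rm pres}=\min\big(\{1\}\cup\{-g(M):g(M)<0\}\big).$$

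Let $h_\star=\Delta$ if $\Delta>0$, and $h_\star=\Delta_{\rm pres}$ otherwise. Let $\delta=\min\{h_\star,\Delta_{\rm pres}\}$, which is called $\delta_{\rm safe}$ in [TS].

In both regimes $0<\delta\le h_\star\le1$, and

$$g(M)>\Delta-h_\star\quad\Longrightarrow\quad M\text{ is stable}.\tag{1}$$

**Lemma 1 (Perturbation).** *If all entries of $y-x$ lie in an interval of length $\rho$, then $|g_y(M)-g_x(M)|\le\rho$ for every $M$.*

*Proof.* A difference of two entries changes by at most $\rho$. Maxima and minima preserve this bound. □

Throughout, $C$ denotes a universal constant. For $0<h\le1$ we have $NK\le\Psi(h)\le NK/h^2$.

## 4 LOWER BOUND

In this section policies may be randomized and may know $T$ and the hard family. The threshold $T_0$ depends only on $N$, $K$ and $d$.

### 4.1 Positive Certificate Margin

**Theorem 1.** *Let $K\ge N\ge3$ and $0<d\le1/8$. There are two explicit finite families of markets, in which every market has a unique stable matching:*

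- *a family with exact ties and $\Delta=\Delta_{\min}=d$;*
- *a strict family with $d/2\le\Delta\le3d/2$ and $\Delta_{\min}\ge d/(2K)$.*

*For either family $\mathcal F$ and every policy,*

$$\max_{\nu\in\mathcal F}\mathbb E_\nu R^\Sigma_P(T)\ge\frac{\Psi(d)\log T}{640}\qquad\text{for all }T\ge T_0.\tag{2}$$

In the construction, about half the players are *seniors*, whom all arms prefer to the remaining *juniors*. A senior likes her own arm only $d$ more than any other. She must therefore try each junior's arm and each free arm $\Omega(d^{-2}\log T)$ times. The first kind of trial costs a junior a constant. The second costs the senior $d$.

### 4.2 Zero Certificate Margin

**Theorem 2.** *Let $K\ge N\ge4$ and $0<d\le1/8$. There is an explicit finite family of markets with $\Delta=0$ and $\Delta_{\rm pres}\ge d$ on which every policy satisfies (2).*

For this it is enough to make two seniors identical. Appendices A and B prove both theorems.

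## 5 UPPER BOUND

### 5.1 Capped-Optimism Gale–Shapley

The policy has two parameters,

$$m=\lceil2\log(4NKT^2)\rceil,\qquad \varepsilon=\sqrt{\frac{2\log(4NKm^2)}{m}}.$$

At the start of a round, let $n_e$ be the number of past plays of edge $e$. Let $\hat\mu$ be the table of empirical means, and write $\hat g=g_{\hat\mu}$. The *bonus* of $e$ is $r_e=\sqrt{m/n_e}$. The table of upper confidence bounds is $U=\hat\mu+r$, where $r_e$ is added to both entries of $e$.

**Exploring an edge.** A baseline matching $W$ determines a matching $X_e$ containing any given edge $e=(i,a)$.

- If $a=W(j)$ for some $j$, then $e$ is a *core edge*. Here $X_e$ is the rotation $k\mapsto W(k+j-i)$, with players taken modulo $N$. There are only $N$ rotations.
- Otherwise $e$ is a *tail edge*. Here $X_e$ is $W$ with player $i$ moved to $a$.

**Algorithm 1: Capped-Optimism Gale–Shapley (COGS)**

1. **Pilot.** In each round $t\le Km$, give player $i$ the arm $1+((i+t)\bmod K)$. This plays every edge $m$ times. Then fix $W\in\arg\max_M\hat g(M)$ permanently.

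In each later round, do the following with the current estimates.

2. **Choose the cap.** For $\rho=1,\frac12,\frac14,\dots$, set
$$V=\hat\mu+\min\{r,\rho\},\qquad M=\begin{cases}W&\text{if $W$ is $V$-stable,}\\ \mathrm{GS}(V)&\text{otherwise.}\end{cases}$$
Stop at the first $\rho$ for which
$$\hat g(M)\ge\hat g(W)-4\varepsilon.\tag{3}$$
3. **Explore.** Play $X_e$ if some edge $e=(i,a)$, possibly an edge of $M$, satisfies
$$r_e>\rho\quad\text{and}\quad U^P_{i,a}\ge U^P_{i,M(i)}.\tag{4}$$
4. **Exploit.** If there is no such edge, play $M$.

Remaining choices are made by label order, and play stops after round $T$.

**Computation.** By Lemma 4(a), a round makes $O(\log m)$ calls to Gale–Shapley. The one-time choice of $W$ is the same problem that ACTL solves, and [TS, Appendix E.1] gives a polynomial-time method for it. The regret proof does not use that method.

### 5.2 Regret Guarantees

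**Theorem 3.** *COGS knows only $N$, $K$ and $T$. On every market and for every $T\ge1$, it satisfies*

$$\mathbb ER^\Sigma_P(T)\le68\,\Psi(h_\star)\log T+C\mathcal L,\qquad \mathcal L=\frac{N^2K}{h_\star^2\delta^2}\log\frac{eNK}{h_\star},\tag{5}$$

*and*

$$\max\Big\{\max_i\mathbb ER_i(T),\ \max_a\mathbb ER^A_a(T)\Big\}\le\mathbb ED(T)\le\frac{CNK\log(8NKT^2)}{\delta^2}.\tag{6}$$

These bounds imply those of [TS, Theorem 3]. For $\Delta>0$, the remainder there is $N^2K(\Delta^{-4}+\Delta^{-2}\Delta_{\rm pres}^{-2})\log(eNK/\Delta)$, which is at least $\mathcal L$. For $\Delta=0$, it is $\mathcal L+N^3K\Delta_{\rm pres}^{-2}\log(eNK/\Delta_{\rm pres})$. The individual bound there has the larger logarithm $\log(8NK(T+1)^5)$.

**Proof sketch.** Suppose that the estimates are $\varepsilon$-accurate and $\varepsilon\le h_\star/16$. Then (3) accepts only stable matchings, and it accepts before the cap falls to $h_\star/4$. Exploitation is therefore free, and an edge is explored only $O(m/h_\star^2)$ times. Since $M$ is stable, (4) gives $U^P_{i,a}\ge\beta_i$, although the policy never estimates $\beta_i$. This limits the cost of a tail edge to $O(m/h_\star)$. Without the accuracy assumption, the cap still stays at least $\min\{1,\varepsilon\}$ and every exploited matching is $U$-stable. These two facts bound the remainder. The full proof is in Appendix C.

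### 5.3 Matching the Lower Bound

Let $\mathcal C^{\rm str}(h)$ and $\mathcal C^{\rm tie}(h)$ consist of the markets with $\Delta\ge h$ that are strict and that have a tie, respectively. Let $\mathcal C_{\rm pres}(h)$ consist of those with $\Delta=0$ and $\Delta_{\rm pres}\ge h$. Let $\Pi_{\log}$ be the set of policies that give every participant expected regret $O_\nu(\log(eT))$ on each fixed market $\nu$.

**Corollary 1 (The core–tail law of [TS]).** *Let $K\ge N\ge3$ and $0<h\le1/16$. Let $\mathcal C$ be one of the three classes, with $N\ge4$ for $\mathcal C_{\rm pres}(h)$. Then*

$$\frac{\Psi(h)}{2560}\le\inf_{\pi\in\Pi_{\log}}\ \sup_{\nu\in\mathcal C}\ \limsup_{T\to\infty}\frac{\mathbb E_\nu R^{\Sigma,\pi}_P(T)}{\log T}\le68\,\Psi(h).$$

*For $\mathcal C_{\rm pres}(h)$, the supremum may also be taken inside the limit.*

*Proof.* COGS lies in $\Pi_{\log}$ by (6). On $\mathcal C$ we have $h_\star\ge h$, so (5) gives the upper bound. On $\mathcal C_{\rm pres}(h)$ we also have $\delta\ge h$, so $\mathcal L$ is bounded over that class.

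For the lower bound, use Theorem 1 or 2 with $d=2h$. The family lies in $\mathcal C$, and $\Psi(2h)\ge\Psi(h)/4$. A maximum over a finite family commutes with $\limsup$. □

## 6 CONCLUSION

Capping the bonus separates the choice of a stable matching from its verification. The capped table proposes the matching, and the edges on which the cap matters are the ones left to sample. This gives the sharp rate in both regimes with no structure theory for the set of stable matchings. We make no claim that the remainder $\mathcal L$ is optimal.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Algorithm 1 is the entire policy, and Appendices A–C complete all proofs. No proof relies on a result of [TS].

## A LOWER-BOUND CONSTRUCTION

All rewards are independent Gaussians of variance one. Let $p=\lfloor N/2\rfloor+1$, so that $2\le p<N$. Players $i\le p$ are *seniors* and the others are *juniors*. Arm $i$ is the *home* of player $i$. Write $H_{i,a}=1$ if $a$ is a home of $i$, and $H_{i,a}=0$ otherwise. The base market $\nu_0$ has

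$$\mu^P_{i,a}=\begin{cases}\frac12+dH_{i,a},&i\le p,\\[2pt] \frac14+\frac14\mathbf 1\{a\le p\}+\frac12H_{i,a},&i>p,\end{cases}\qquad \mu^A_{a,i}=\tfrac18+\tfrac12\mathbf 1\{i\le p\}+\tfrac14H_{i,a}.$$

Every senior is a *tester*. A *test edge* is an edge $e=(i,a)$ with $i$ a tester and $a>p$. The alternative $\nu_e$ raises the single mean $\mu^P_{i,a}$ by $2d$. The **tied family** consists of $\nu_0$ and all the $\nu_e$. It has two variations.

- **Strict family.** In every market, add $ad/(2K)$ to each $\mu^P_{i,a}$ and $id/(2K)$ to each $\mu^A_{a,i}$.
- **Twin family** ($N\ge4$). Set $H_{1,2}=H_{2,1}=1$, and let only seniors $3,\dots,p$ be testers.

All means lie in $(0,1)$. Each family has at least $N/5$ testers and at least $N/4$ juniors. In this appendix and the next, $n_e$ counts plays over all $T$ rounds.

**Lemma 2 (Margins and losses).** *The three families have the uniqueness and margin properties stated in Theorems 1 and 2. In each family,*

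$$R^\Sigma_P(T)\ge\frac d2\sum_{\text{test }e}n_e+\frac18\sum_{\text{test }(i,a),\ a\le N}n_{(i,a)}\quad\text{under }\nu_0,\tag{7}$$

$$R^\Sigma_P(T)\ge\frac d2\,(T-n_e)\quad\text{under }\nu_e.\tag{8}$$

*Proof.* *Tied family.* Suppose a player and an arm rank each other strictly first among the participants not yet assigned. Then every stable matching pairs them. In $\nu_0$, this sends first the seniors and then the juniors home. In $\nu_{(i,a)}$, it sends the other seniors home, then $i$ to $a$, and then each junior other than $a$ home. If $a\le N$, it finally sends junior $a$ to arm $i$. So the stable matching is unique.

Every player except a displaced junior holds her favorite arm, with a lead of at least $d$. The displaced junior prefers arm $i$ by $1/4$ to each other arm that no senior holds. An arm held by a senior prefers its holder to her by at least $1/4$. Thus $g\ge d$. Equality is attained by the pair $(1,N)$ in $\nu_0$ and by the pair $(i,i)$ in $\nu_{(i,a)}$. Hence $\Delta=d$. The table shows that $\Delta_{\min}=d$ and that arm $N$ ties players 1 and 2.

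*Strict family.* The added terms lie in $(0,d/2]$. They preserve all strict comparisons and leave every gap at least $d/(2K)$. Blocking pairs persist, so the unique stable matching is unchanged. Lemma 1 gives $|\Delta-d|\le d/2$.

*Twin family.* Players 1 and 2 have equal means, and every arm ties them. In any matching, one of them weakly prefers the other's arm, and that pair has certificate $0$. Hence $\Delta=0$. Each nonzero difference on a list has size at least $d$, so $\Delta_{\rm pres}\ge d$. A stable matching gives arms 1 and 2 to the twins, since otherwise a twin blocks with one of these arms. The rest is forced as before.

*Losses.* In all three families, the stable partners of testers and juniors are those found above. Under $\nu_0$, playing a test edge $(i,a)$ costs its tester at least $d/2$. If $a\le N$, it also costs junior $a$ at least $1/4-d/2\ge1/8$. Distinct edges in one round charge distinct players, which gives (7). Under $\nu_e$, the tester of $e$ loses at least $d/2$ whenever $e$ is not played, which gives (8). □

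## B PROOF OF THE LOWER BOUNDS

We use two standard facts (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

- The Bretagnolle–Huber inequality: $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for all laws $P,Q$ and events $E$.
- The chain rule: under a fixed policy, the divergence between two laws of the history is the expected sum, under the first law, of the one-round reward divergences. Here this gives $\mathrm{KL}(\mathbb P_0,\mathbb P_e)=2d^2\,\mathbb E_0n_e$.

*Proof of Theorems 1 and 2.* Let $\mathcal R$ be the left side of (2). Choose $T_0$ so that $d\sqrt T/16\ge\Psi(d)\log T$ for all $T\ge T_0$. We may assume that $\mathcal R\le d\sqrt T/16$, since otherwise (2) holds.

For each test edge $e$, (7) and (8) give

$$\frac{d\sqrt T}8\ge2\mathcal R\ge\frac{dT}4\Big(\mathbb P_0(n_e\ge T/2)+\mathbb P_e(n_e<T/2)\Big)\ge\frac{dT}8\exp(-2d^2\,\mathbb E_0n_e).$$

Thus $\mathbb E_0n_e\ge\log T/(4d^2)$. Substituting in (7),

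$$\mathcal R\ge\frac{\log T}{4d^2}\cdot\frac N5\left(\frac{d(K-N)}2+\frac N{32}\right)\ge\frac{\Psi(d)\log T}{640}.\qquad\square$$

## C PROOF OF THE UPPER BOUNDS

Write $h=h_\star$. In a round after the pilot, $\rho$, $V$ and $M$ denote the values at which step 2 stops, unless a trial cap is specified. If $T\le Km$ there are no such rounds, and only the pilot terms below are needed.

### C.1 Concentration

Define two events, each concerning all entries of $\hat\mu$ at all times from the end of the pilot onward:

$$\mathcal H=\{|\hat\mu-\mu|\le r\},\qquad\mathcal P=\{|\hat\mu-\mu|\le\varepsilon\}.$$

On $\mathcal H$ we have $\mu\le U\le\mu+2r$.

**Lemma 3 (Two confidence levels).** $\Pr(\mathcal H^c)\le1/T$ *and* $\Pr(\mathcal P^c)\le1/m^2$.

*Proof.* Ville's inequality (Ville, 1939) says that a nonnegative supermartingale starting at 1 ever reaches $\lambda$ with probability at most $1/\lambda$. Fix one of the $2NK$ entries and $x>0$. Let $n(t)$ be its sample count and $S_t$ the sum of its centered rewards. Then $\exp(xS_t-x^2n(t)/2)$ is such a supermartingale. It is at least $e^{nx^2/2}$ whenever $n(t)\ge n$ and $S_t\ge xn(t)$. Treating $-S_t$ in the same way,

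$$\Pr\big(\exists t:\ n(t)\ge n\text{ and }|S_t|\ge xn(t)\big)\le2e^{-nx^2/2}.$$

For $\mathcal H$, take $x=\sqrt{m/n}$ and sum over entries and $n\le T$. The total is $4NKTe^{-m/2}\le1/T$. For $\mathcal P$, take $n=m$ and $x=\varepsilon$, and sum over entries. The total is $1/m^2$. □

### C.2 The cap

**Lemma 4 (Size of the cap).** *In every round after the pilot:*

*(a) Step 2 stops, and $\rho\ge\min\{1,\varepsilon\}$.*

*(b) If $\varepsilon\le h/16$ and $\mathcal P$ holds, then $W$ and $M$ are stable and $\rho>h/4$.*

*Proof.* (a) For any trial cap, either $M=W$ or $g_V(W)<0\le g_V(M)$. In both cases $g_V(M)\ge g_V(W)$. The entries of $V-\hat\mu$ lie in $[0,\rho]$, so Lemma 1 gives $\hat g(M)\ge\hat g(W)-2\rho$. Hence every trial cap $\rho\le2\varepsilon$ passes (3). The loop therefore stops, either at $1$ or at half of a cap that exceeded $2\varepsilon$.

(b) By Lemma 1, $|\hat g-g|\le2\varepsilon$ from the end of the pilot onward. The choice of $W$ and the test (3) then give

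$$g(W)\ge\Delta-4\varepsilon,\qquad g(M)\ge g(W)-8\varepsilon\ge\Delta-12\varepsilon.$$

Both matchings are stable by (1).

It remains to show that every trial cap $\rho\le h/2$ passes (3), because the first such cap exceeds $h/4$. For such a cap, Lemma 1 gives $|g_V-g|\le\rho+2\varepsilon\le5h/8$.

- If $\Delta>0$, then $g_V(W)\ge h-4\varepsilon-5h/8>0$. So $M=W$, which passes.
- If $\Delta=0$, then $g(M)\ge g_V(M)-5h/8>-h$. By (1), $g(M)\ge0\ge g(W)$. So $\hat g(M)\ge\hat g(W)-4\varepsilon$. □

### C.3 Unstable rounds

Each play of $e$ increases $n_e$, and $n_e\ge1$ after the pilot. Hence, for any $x>0$,

$$\text{at most $x$ rounds after the pilot play $e$ while }n_e\le x.\tag{9}$$

**Lemma 5 (Counting unstable rounds).** *On $\mathcal H$, if every chosen cap is at least $\rho_0>0$, then*

$$D(T)\le NKm\big(\rho_0^{-2}+5\delta^{-2}\big).$$

*Proof.* The pilot has at most $Km$ rounds. A round that explores $e$ has $r_e>\rho_0$, so $n_e<m/\rho_0^2$. By (9), there are at most $NKm/\rho_0^2$ exploration rounds.

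In an exploitation round, no edge satisfies (4). So $V$ and $U$ agree, at both endpoints, on every edge $(i,a)$ with $U^P_{i,a}\ge U^P_{i,M(i)}$. These edges include all edges of $M$ and any pair that blocks $M$ under $U$. Such a pair would thus block $M$ under $V$, which is impossible. Hence $g_U(M)\ge0$.

Every difference in a certificate is an entry on an edge of $M$ minus another entry. Since $\mu\le U\le\mu+2r$,

$$g(M)\ge g_U(M)-2\max_{e\in M}r_e\ge-2\max_{e\in M}r_e.$$

If $M$ is unstable, then $g(M)\le-\delta$. So some played edge has $r_e\ge\delta/2$, that is, $n_e\le4m/\delta^2$. By (9), this happens in at most $4NKm/\delta^2$ rounds. Adding the three counts proves the lemma. □

### C.4 Exploration cost

**Lemma 6 (Core and tail charges).** *If $\varepsilon\le h/16$, then $R^\Sigma_P(T)\le17\,\Psi(h)\,m$ on $\mathcal H\cap\mathcal P$.*

*Proof.* The pilot costs at most $NKm\le\Psi(h)m$. By Lemma 4(b), exploitation costs nothing, and an edge being explored has $r_e>h/4$.

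*Core.* When a rotation is used to explore for the $k$th time, all its edges have count at least $m+k-1\ge k$. The edge being explored has count below $16m/h^2$. So each of the $N$ rotations is used at most $16m/h^2$ times, at a cost of at most $N$ each time. The total is at most $16N^2m/h^2$.

*Tail.* Consider a round that explores a tail edge $e=(i,a)$. Since $W$ is stable, only player $i$ can lose. Suppose her loss $\sigma=\beta_i-\mu^P_{i,a}$ is positive. Since $M$ is stable, (4) gives

$$\beta_i\le\mu^P_{i,M(i)}\le U^P_{i,M(i)}\le U^P_{i,a}\le\mu^P_{i,a}+2r_e.$$

So $r_e\ge\sigma/2$. Together with $r_e>h/4$, this yields $n_e=m/r_e^2\le8m/(h\sigma)$. By (9), all rounds that explore $e$ together cost at most $8m/h$. There are $N(K-N)$ tail edges, so core and tail together cost at most $16\Psi(h)m$. □

### C.5 Proof of Theorem 3

The definitions give

$$m\le2\log(8NKT^2)=4\log T+2\log(8NK),\qquad\varepsilon^{-2}\le m.\tag{10}$$

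By Lemma 3, the event $\mathcal H^c$ contributes at most $1$ to $\mathbb ED(T)$.

**Case $\varepsilon\le h/16$.** On $\mathcal H\cap\mathcal P$, Lemmas 4(b) and 5 give $D(T)\le21NKm/\delta^2$. On $\mathcal H\setminus\mathcal P$, Lemmas 4(a) and 5 with $\rho_0=\varepsilon$ give $D(T)\le6NKm^2/\delta^2$. The latter event has probability at most $1/m^2$, so

$$\mathbb E\big[D(T)\,\mathbf 1_{(\mathcal H\cap\mathcal P)^c}\big]\le7NK/\delta^2.$$

Hence $\mathbb ED(T)\le28NKm/\delta^2$, which proves (6). Lemma 6 gives

$$\mathbb ER^\Sigma_P(T)\le17\,\Psi(h)\,m+7N^2K/\delta^2.$$

Now (5) follows from (10) and $\Psi(h)\le NK/h^2$.

**Case $\varepsilon>h/16$.** Lemmas 4(a) and 5 apply with $\rho_0=h/16$. They give $\mathbb ED(T)\le262NKm/\delta^2$, which proves (6).

With $A=512/h^2$, the case assumption reads $m<A\log(4NK)+2A\log m$. Since $\log m\le\log(4A)+m/(4A)$,

$$m<2A\log(64NKA^2)\le\frac C{h^2}\log\frac{eNK}h.$$

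Therefore $\mathbb ER^\Sigma_P(T)\le N\,\mathbb ED(T)\le C\mathcal L$, which proves (5). □
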